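# P-hardness of tensor steps of order four and higher in unconstrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each iteration, a tensor method of order $p$ minimizes a convex regularized Taylor polynomial of the objective. For $p=3$, Nesterov solved this auxiliary problem by a logarithmic number of linear-algebra steps, and he asked about higher degrees. We show that for every fixed $p\ge4$ the auxiliary problem is $\mathsf P$-hard under $\mathsf{NC}$ reductions. This holds even if the step needs to achieve only a fraction $N^{-c}$ of the optimal decrease of the model, where $N$ is the dimension and $c>0$ is an absolute constant. For $p=3$, a fraction $1/16$ is achieved by one parallel round of linear systems. Thus, unless $\mathsf P=\mathsf{NC}$, three is the highest order whose steps can be computed in polylogarithmic parallel time with polynomial work. The difficult functions are explicit convex quartic polynomials with coefficients of $O(\log N)$ bits. We prove that approximating their minimal value within the factor $N^c$ is $\mathsf P$-complete. The main tool is a small-bias distribution of polynomial size whose inverse-polynomial bias is certified by convex quartic forms.

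**Keywords** Tensor methods · Convex polynomials · Parallel complexity · P-completeness · Lower complexity bounds

**Mathematics Subject Classification** 90C25 · 90C60 · 68Q17

## 1 Introduction

**Motivation.** Nesterov [18] observed that a suitably regularized Taylor polynomial of a convex function is convex. For order $p=3$ he showed more. The model can be minimized by logarithmically many simple steps, whatever the dimension and the conditioning of the problem. In [18, Sect. 6] he asked what can be done for polynomials of higher degree.

Much has been learned since then. The optimal number of iterations is known for every order [4, 15]. Third-order steps can be implemented with a second-order oracle [19]. Every convex polynomial can be minimized in polynomial time [23], and there are methods of all orders based on semidefinite programming [1]. However, already for structured quartics, the number of consecutive linear systems in the methods of [3, 12] grows as a power of the dimension.

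Oracle lower bounds do not explain this difference between the orders. The bounds in [8, 10, 18] hide a part of the function from the method. In the auxiliary problem nothing is hidden, since all coefficients of the polynomial are known. We therefore need an obstacle of a computational nature.

Solving linear systems, computing eigenvalues approximately and contracting tensors all belong to $\mathsf{NC}$, the class of problems solvable with polynomial work in polylogarithmic parallel time. Any scheme made of polylogarithmically many rounds of such operations also belongs to $\mathsf{NC}$. We prove that, unless $\mathsf P=\mathsf{NC}$, no such scheme exists for $p\ge4$. The main statements are as follows, with an absolute constant $c>0$.

- Approximating the minimal value of a convex quartic in $N$ variables within the factor $N^c$ is $\mathsf P$-complete (Corollary 1).
- For every fixed $p\ge4$, it is $\mathsf P$-hard to find a step achieving a fraction $N^{-c}$ of the optimal decrease of the model. It is also $\mathsf P$-hard to attain, by any algorithm, the accuracy guaranteed for one iteration of the tensor method (Theorem 4).

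The reductions have polynomial size, and all data have $O(\log N)$ bits. These are bounds on parallel time. They say nothing about the total number of arithmetic operations.

**Earlier work.** Linear programming is $\mathsf P$-complete [7], also when the objective is only approximated [22]. These reductions impose the gates of a circuit by exact inequality constraints. Our problem has no constraints, and its solution may be very inaccurate. We must therefore prevent the errors from being amplified from gate to gate.

For this purpose we represent the state of the circuit by a redundant encoding and verify it step by step. This idea comes from the refereed games of Feige and Kilian [9] and the no-signaling proofs of Kalai, Raz and Rothblum [14]. Kalai, Raz and Regev [13] used the latter to prove hardness of approximation for linear programs over a fixed polyhedron, by reductions of quasi-polynomial size. We need an encoding of polynomial size which can be verified by a convex polynomial of degree four.

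Our encoding is a small-bias distribution in the sense of Naor and Naor [17]. We reduce its bias by derandomized squaring, following Rozenman and Vadhan [21] (see also [24]). As in Reingold's algorithm [20], two operations with complementary effects are alternated. The use of routing to make a product construction sparse appears in Dinur and Meir [6]. The new point is that the *certificate* of small bias is squared together with the distribution, and remains short (Lemma 4).

**Contents.** Section 2 treats order three. In Sect. 3 we introduce the certificates and show how to increase the number of encoded bits. In Sect. 4 we show how to square their accuracy. The difficult quartics are constructed in Sect. 5 and applied to tensor methods in Sect. 6. Section 7 lists open questions.

**Notations and generalities.** Vectors of $\mathbb R^N$ are measured in the standard Euclidean norm, and logarithms are binary. For a matrix $X$, we use the Schatten norm
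$$\|X\|_4=\big(\operatorname{Tr}(XX^T)^2\big)^{1/4}.$$
It dominates the spectral norm and is multiplicative under Kronecker products. It does not increase when $X$ is multiplied by diagonal matrices with entries in $\{0,\pm1\}$.

Let $f$ be convex on $\mathbb R^N$, and let $L_p$ be the Lipschitz constant of its $p$th derivative. We place the current point at the origin and assume $f(0)=0$. The model of [18] is
$$\Omega(h)=\sum_{i=1}^p\frac1{i!}D^if(0)[h]^i+\frac{M}{(p+1)(p-1)!}\|h\|^{p+1},\qquad M\ge L_p,\quad M>0. \tag{1.1}$$
It is convex by [18, Theorem 1], and its minimal value $\Omega_*$ is nonpositive. For $\gamma\ge1$, we call $h$ a *$\gamma$-step* if
$$\Omega(h)\le\Omega_*/\gamma .$$
The input of this problem consists of $M$ and the Taylor coefficients, all rational.

For $\mathsf{NC}$ and $\mathsf P$-completeness we refer to [11]. We use three classical facts.

1. Computing the output of a Boolean circuit with fixed inputs and gates of fan-in at most two is $\mathsf P$-complete [16].
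2. Nonsingular rational linear systems can be solved in $\mathsf{NC}$ [5].
3. Batcher's bitonic network [2] sorts $2^\nu$ keys, indexed by $\mathbb F_2^\nu$, in $\nu(\nu+1)/2$ stages. Each stage has a coordinate $l$, and exchanges the contents of some of the pairs $\{z,z+e_l\}$.

We call a search problem $\mathsf P$-hard if one call to it, with preprocessing and postprocessing in $\mathsf{NC}$, computes the output of a circuit.

## 2 Third-order steps

The following statement is a variant of [18, Sect. 5]. We include it to compare all orders in the same terms.

**Theorem 1.** *For $p=3$, a $16$-step can be computed in $\mathsf{NC}$, by one parallel round of linear systems.*

*Proof.* Let $g=\nabla f(0)$ and $A=\nabla^2f(0)$. We may assume $g\ne0$. By [18, Lemma 3],
$$|D^3f(0)[h]^3|\le\sqrt{2M}\,\langle Ah,h\rangle^{1/2}\|h\|^2\le\tfrac32\langle Ah,h\rangle+\tfrac13M\|h\|^4 .$$
Hence, for $E(h)=\langle Ah,h\rangle+M\|h\|^4$, we have
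$$\tfrac1{15}E(h)\le\Omega(h)-\langle g,h\rangle\le E(h). \tag{2.1}$$

Put $G(\lambda)=\langle g,(A+\lambda I)^{-1}g\rangle$. Let $\lambda$ be the smallest integer power of two with $MG(\lambda)\le4\lambda^2$. Since $\|g\|^2/(\|A\|+\lambda)\le G(\lambda)\le\|g\|^2/\lambda$, the number $|\log\lambda|$ is polynomially bounded in the input length. So all candidates for $\lambda$ can be tested in parallel.

Take $\bar h=-\frac12(A+\lambda I)^{-1}g$. Then $\langle(A+\lambda I)\bar h,\bar h\rangle=G(\lambda)/4$, so that $M\|\bar h\|^2\le\lambda$ and $E(\bar h)\le G(\lambda)/4$. By (2.1), $\Omega(\bar h)\le-G(\lambda)/4$.

On the other hand, $\lambda^2<MG(\lambda/2)\le2MG(\lambda)$. Using $M\|h\|^4\ge\lambda\|h\|^2-\lambda^2/(4M)$ in (2.1), we get
$$\Omega_*\ge-\tfrac{15}4G(\lambda)-\tfrac{\lambda^2}{60M}\ge-4G(\lambda).\qquad\square$$

## 3 Fingerprints and their certificates

Let $\mathcal G=\mathbb F_2^S$, with basis $e_1,\dots,e_S$. We work in the group algebra $\mathbb R[\mathcal G]$. Its elements are real combinations of symbols $[\xi]$, $\xi\in\mathcal G$, multiplied by the rule $[\xi][\xi']=[\xi+\xi']$. Probability distributions on $\mathcal G$ are elements of this algebra, and their product is their convolution. For $e\in\mathcal G$, put
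$$P_e=\tfrac12(1-[e]).$$
Then $P_e^2=P_e$, and $1-P_e$ is the uniform distribution on $\{0,e\}$.

A *monomial* is an element $\pm[\xi]$ or $0$. An *array* on $\mathbb F_2^n$ is a map from $\mathbb F_2^n$ to monomials. Its *mean* is the average of its $2^n$ values.

**Definition 1.** A *block* of length $\Delta$ and width $w\le\Delta$, both powers of two, consists of

- row labels $\alpha_1,\dots,\alpha_w$ and column labels $\beta_1,\dots,\beta_w$, which are monomials;
- a list of $\Delta$ triples $(u,v,\varepsilon)$, with $1\le u,v\le w$ and $\varepsilon\in\{0,\pm1\}$.

Its *entries* are the $\Delta$ monomials $\varepsilon\alpha_u\beta_v$. Its *matrix* $C\in\mathbb R^{w\times w}$ is defined by
$$C_{uv}=\frac w\Delta\sum\varepsilon,$$
where the sum runs over the triples with the given $u$ and $v$. The *norm* of the block is $\|C\|_4$.

The average of the entries of a block is
$$\frac1w\sum_{u,v}C_{uv}\,\alpha_u\beta_v. \tag{3.1}$$
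Note that the norm does not depend on the labels. Repeating every triple doubles the length and preserves the matrix. For two blocks, the pairwise products of their entries are the entries of a block with matrix $C\otimes C'$. In this *product block*, the lengths, widths and norms are multiplied.

Denote by $W_k$ the span of the first $24k$ basis vectors of $\mathbb F_2^n$, where $n\ge24k$.

**Definition 2.** An array is *$k$-small* if its values on each coset of $W_k$ are the entries of a given block of length $2^{24k}$ and norm at most $2^{-k}$. An *$(n,k,m)$-certificate* for $\psi\in\mathbb R[\mathcal G]$ is a list of at most $m$ $k$-small arrays on $\mathbb F_2^n$ whose means sum to $\psi$.

An *$(S,n,k,m)$-fingerprint* is a list of $2^n$ vectors of $\mathbb F_2^S$, with empirical distribution $\mu$, together with $(n,k,m)$-certificates for all the elements $P_{e_i}\mu$, $i=1,\dots,S$.

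Thus a fingerprint is a distribution which is certifiably almost invariant under the change of any one bit. For example, the uniform distribution on $\mathbb F_2^S$ is an $(S,S,k,0)$-fingerprint for every $k$. Our goal is to make $n$ logarithmic in $S$.

**Lemma 1.** *Let $\psi$ have an $(n,k,m)$-certificate.*

1. *The parameters $n$ and $m$ can be increased. If $\psi'$ has an $(n,k,m')$-certificate, then $\psi+\psi'$ has an $(n,k,m+m')$-certificate.*
2. *Let $\varphi_j:\mathcal G\to\mathcal G'$ be group homomorphisms, extended linearly to the algebras, and let $\theta_j$ be monomials, $j=1,\dots,2^d$. Then the average of the elements $\theta_j\varphi_j(\psi)$ has an $(n+d,k,m)$-certificate.*

*Proof.* For the first item, repeat the arrays periodically and join the lists. For the second, apply $\varphi_j$ to all labels and multiply the row labels by $\theta_j$. This does not change the matrices. For each array of the certificate, concatenate its $2^d$ images. $\square$

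In particular, multiplication by $\frac12$, by $P_e$ or by $1-P_e$ costs one unit of $n$. Also, deleting coordinates of a fingerprint gives a fingerprint with smaller $S$.

Our first operation almost squares $S$ and almost doubles $n$.

**Lemma 2.** *Let $b=4k$ and $K=\lfloor S/b\rfloor\ge1$. An $(S,n,k,m)$-fingerprint can be transformed into a $(K^2b,\ 2n+24k,\ k,\ 8km+1)$-fingerprint.*

*Proof.* Let $F$ be the field with $q=2^b$ elements, and let $t_1,\dots,t_b$ be its basis over $\mathbb F_2$. After deleting coordinates, we have $\mathcal G=F^K$. Its binary basis consists of the vectors $t_lE_i$, where $E_1,\dots,E_K$ are the coordinate vectors. Put $\mathcal G'=F^{K\times K}$, and extend the operation $[X]\boxtimes[Y]=[XY^T]$ by bilinearity. The new distribution is
$$\mu'=\mu\boxtimes\mu .$$
It is given by a list of length $2^{2n}$, which we repeat as needed.

Fix a binary basis vector $e=tE_iE_j^T$ of $\mathcal G'$. Let $\mu_i$ be the distribution of $X+yE_i$, where $X\sim\mu$ and $y$ is uniform in $F$. Then $\mu_i=\mu\prod_l(1-P_{t_lE_i})$, and
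$$\mu-\mu_i=\sum_{l=1}^b(P_{t_lE_i}\mu)\prod_{l'<l}(1-P_{t_{l'}E_i}).$$
By Lemma 1, this difference has an $(n+b,k,bm)$-certificate. Further,
$$P_e\mu'=P_e\big((\mu-\mu_i)\boxtimes\mu\big)+P_e\big(\mu_i\boxtimes(\mu-\mu_j)\big)+P_e(\mu_i\boxtimes\mu_j). \tag{3.2}$$
The map $(X,Y)\mapsto XY^T$ is a homomorphism in each argument. Hence, by Lemma 1, the sum of the first two terms has a $(2n+2b+1,k,2bm)$-certificate.

It remains to represent the last term by one array. Fix $X$ and $Y$ from the list, and define a homomorphism $\varphi:F^3\to\mathcal G'$ by
$$\varphi(z_1,z_2,z_3)=z_1E_iY^T+z_2XE_j^T+z_3E_iE_j^T .$$
Then $(X+yE_i)(Y+zE_j)^T=XY^T+\varphi(y,z,yz)$. Consider the block with rows and columns indexed by $F^3$, labels $\alpha_u=[XY^T+\varphi(u)]$ and $\beta_v=[\varphi(v)]$, and triples
$$\big(u,\ u+(y,z,yz+\iota t),\ (-1)^\iota\big),\qquad u\in F^3,\quad y,z\in F,\quad\iota\in\{0,1\}.$$
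Its length is $2q^5\le2^{24k}$. The average of its entries, averaged further over $X$ and $Y$, is $P_e(\mu_i\boxtimes\mu_j)$.

The matrix of this block is a symmetric convolution matrix on $F^3$. Let $\chi$ be a nontrivial additive character of $F$. The eigenvalues are
$$\tfrac12\big(1-\chi(a_3t)\big)\ \mathbb E_{y,z}\,\chi(a_1y+a_2z+a_3yz),\qquad a\in F^3 .$$
They vanish for $a_3=0$. For $a_3\neq0$, averaging in $z$ leaves only $y=a_2/a_3$, so the absolute value is at most $1/q$. Thus $\|C\|_4^4\le q^3q^{-4}=2^{-4k}$. Extending these blocks to length $2^{24k}$, we get one $k$-small array on $\mathbb F_2^{2n+24k}$. $\square$

## 4 Squaring the accuracy

Since $P_e\mu^2=(P_e\mu)^2$, we could square the accuracy by passing to $\mu^2$ and multiplying the blocks. But this doubles $n$. We will use only a sparse set of pairs of positions. The difficulty is that a certificate relies on cancellations between distant positions of its arrays, and a sparse product does not preserve them. The next lemma makes all cancellations local.

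We call an array $d$ *odd* if, for some coordinate $l$, it satisfies $d(h+e_l)=-d(h)$ for all $h$.

**Lemma 3.** *Let $n\ge3$ and $2r\le2^n$. If the means of $r$ arrays on $\mathbb F_2^n$ sum to zero, then the pointwise sum of these arrays is a sum of at most $10n^2r$ odd arrays.*

*Proof.* Let $g=\lceil\log r\rceil$ and $\nu=n+g\le2n$. Adding zero arrays, combine the given arrays into one array $y$ on $\mathbb F_2^n\times\mathbb F_2^g$.

Every $[\xi]$ occurs in $y$ as often as $-[\xi]$, and the number of zeros is even. Match the $j$th occurrence of $[\xi]$ with the $j$th occurrence of $-[\xi]$, and match the zeros in pairs. Assign new positions so that matched entries differ only in the first coordinate. The rearranged array is odd.

Perform this rearrangement by the bitonic network, using the new positions as keys. Suppose that a stage exchanges the entries $(\alpha,\beta)$ of a pair $\{z,z+e_l\}$. On this pair, the old array minus the new one is
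$$(\alpha-\beta,\ \beta-\alpha)=(\alpha,-\alpha)+(-\beta,\beta).$$
So the difference between two consecutive arrays is a sum of two odd arrays. Therefore $y$ is a sum of $\nu(\nu+1)+1\le5n^2$ odd arrays.

Now sum over the component in $\mathbb F_2^g$. An array which is odd in one of these $g$ coordinates contributes zero. Each of the others gives $2^g\le2r$ odd arrays on $\mathbb F_2^n$. $\square$

**Lemma 4.** *Let $n\ge24k$ and $1\le m\le2^{n-3}$. An $(S,n,k,m)$-fingerprint can be transformed into an $(S,n',2k,m')$-fingerprint with*
$$48k\le n'\le(\sqrt n+11\sqrt k)^2,\qquad m'\le n^4m^2 .$$

*Proof.* Denote by $H=\mathbb F_2^n$ the group of positions. We choose the pairs of positions with the help of a second fingerprint, which lives on $H$.

Let $b=8k$ and $K=\lceil\sqrt{n/b}\,\rceil$. Apply Lemma 2, with $2k$ in place of $k$, to the uniform distribution on $\mathbb F_2^{Kb}$, and keep $n$ coordinates. We get an $(n,n_0,2k,1)$-fingerprint $\rho_0$ with
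$$n_0=2Kb+48k\le6\sqrt{kn}+64k .$$
Let $\rho$ be the convolution of $\rho_0$ with the uniform distribution on $W_k$. By Lemma 1, it is an $(n,n_0+24k,2k,1)$-fingerprint. Put $n'=n+n_0+48k$. This number satisfies the required bounds.

For maps $x,y:H\to\mathbb R[\mathcal G]$, define
$$B(x,y)=\mathbb E_{h\in H}\ \mathbb E_{\sigma\sim\rho}\ x(h)\,y(h+\sigma).$$
This form is bilinear over $\mathbb R[\mathcal G]$. It is symmetric since $\sigma=-\sigma$. Let $a$ be the array of symbols $[\xi]$ formed by the given list, so that its mean is $\mu$. The new distribution is
$$\mu'=B(a,a).$$
It is given by a list of length $2^{n+n_0+24k}\le2^{n'}$.

Fix a basis vector $e$ of $\mathcal G$. Let $c_1,\dots,c_m$ be the certificate for $P_e\mu$, completed by zero arrays if necessary. Put
$$D_\pm=a-[e]a\pm2\sum_{j=1}^mc_j .$$
Since $(1-[e])^2=4P_e$, we have
$$P_e\mu'=\sum_{j,j'=1}^mB(c_j,c_{j'})+\tfrac14B(D_-,D_+). \tag{4.1}$$

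*The first sum.* By the definition of $\rho$, the element $B(c_j,c_{j'})$ is the average of
$$c_j(h+z)\,c_{j'}(h+\sigma+z'),\qquad h\in H,\quad\sigma\sim\rho_0,\quad z,z'\in W_k .$$
For fixed $h$ and $\sigma$, these are the entries of a product of two blocks. Its length is $2^{48k}$, and its norm is at most $2^{-2k}$. Hence $B(c_j,c_{j'})$ is the mean of a $2k$-small array on $\mathbb F_2^{n'}$.

*The last term.* Each of $D_\pm$ is a sum of $r=2m+2\le4m$ arrays, and the mean of $D_-$ is zero. By Lemma 3, $B(D_-,D_+)$ is a sum of at most $10n^2r^2$ terms $B(d,y)$, where $d$ and $y$ are arrays and $d$ is odd.

Consider one such term, with $d$ odd in coordinate $l$. Define a linear map $\Lambda:\mathbb R[H]\to\mathbb R[\mathcal G]$ by
$$\Lambda([\sigma])=\mathbb E_h\,d(h)\,y(h+\sigma).$$
The substitution $h\mapsto h+e_l$ shows that $\Lambda([e_l]\rho)=-\Lambda(\rho)$. Therefore
$$B(d,y)=\Lambda(\rho)=\Lambda(P_{e_l}\rho). \tag{4.2}$$
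The element $P_{e_l}\rho$ is the mean of one $2k$-small array, whose labels are monomials of $\mathbb R[H]$.

Take a block of this array and a point $h\in H$. Replace each row label $\pm[\sigma]$ by $\pm d(h+\sigma)$, and each column label $\pm[\sigma']$ by $\pm y(h+\sigma')$. Zero labels remain zero. We get a block over $\mathcal G$ with the same matrix, and hence with the same norm. Moreover,
$$\mathbb E_h\,d(h+\sigma)\,y(h+\sigma')=\Lambda([\sigma][\sigma']).$$
So, after averaging in $h$, each new entry becomes the image under $\Lambda$ of the old one. By (4.2), $B(d,y)$ is the mean of a $2k$-small array on $\mathbb F_2^{n+n_0+24k}$. The factor $\frac14$ in (4.1) costs two more coordinates, which still fits in $n'$.

The total number of arrays is at most $m^2+160n^2m^2\le n^4m^2$. $\square$

Now we can combine the two operations.

**Theorem 2.** *For all integers $S\ge2$ and $\kappa\ge\log S$, there is an $(S,n,k,m)$-fingerprint with*
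$$\kappa\le k=O(\kappa),\qquad n=O(\kappa),\qquad 1\le m\le2^{k/8}.$$
*It can be computed by uniform circuits of size $2^{O(\kappa)}$ and depth $\kappa^{O(1)}$. All constants are absolute.*

*Proof.* Put $k_j=2^{11+j}$ and $S_j=32k_j2^{4^j}$. Let $j_*$ be the smallest integer $j\ge0$ with $2^{4^j}\ge S$. Then $4^{j_*}\le4\log S$. Consider the following process, in which round $j$ starts with parameters $n_j,k_j,m_j$.

> **Initialization.** Take the uniform distribution on $\mathbb F_2^{S_0}$, with $n_0=S_0=64k_0$ and $m_0=1$.
>
> **Rounds $j=0,\dots,j_*-1$.** Apply Lemma 2 twice, keep $S_{j+1}$ coordinates, and apply Lemma 4.
>
> **Rounds $j\ge j_*$.** While $k_j<\kappa$, apply Lemma 4.
>
> **Output.** Keep $S$ coordinates.

Lemma 2 turns $S'\ge4k$ coordinates into at least $(S')^2/(16k)$ coordinates. After two applications we thus have at least $S_j^4/(16k_j)^3\ge S_{j+1}$ coordinates, as required.

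These two applications replace $n_j$ by $4n_j+72k_j$. Hence, in rounds of both types,
$$\sqrt{n_{j+1}}\le2\sqrt{n_j}+20\sqrt{k_j}.$$
Dividing by $2^{j+1}$ and summing, we get
$$\sqrt{n_j}\le43\cdot2^j\sqrt{k_0}\le k_j. \tag{4.3}$$
In particular, $n_{j_*}=O(\log S)$ and $k_{j_*}=O(\sqrt{\log S})$. In the later rounds, $\sqrt{n_{j+1}}\le\sqrt{n_j}+11\sqrt{k_j}$. Since $k_j$ grows geometrically, the final values of $k$ and $n$ are $O(\kappa)$.

In round $j$, Lemma 4 is applied with $n\le4k_j^2$ and $m\le81k_j^2m_j$. Therefore
$$m_{j+1}\le(4k_j^2)^4(81k_j^2m_j)^2\le k_j^{14}m_j^2,$$
and
$$\frac{\log m_j}{k_j}\le\sum_{i\ge0}\frac{7\log k_i}{k_i}=\frac{168}{2048}<\frac18 .$$
By induction, this bound also ensures the hypothesis $m\le2^{n-3}$ of Lemma 4, since always $n\ge24k_j$.

There are $O(1+\log\kappa)$ rounds, and all tables have size $2^{O(\kappa)}$. A field with $2^{O(\kappa)}$ elements can be constructed by parallel exhaustive search. The matching and the new positions in Lemma 3 are found by counting, and the network has $O(\kappa^2)$ stages. All other operations are entrywise. This gives the bounds on size and depth. $\square$

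## 5 Difficult convex quartics

Let us identify $[\xi]$ with the function $r\mapsto(-1)^{\langle\xi,r\rangle}$ on $\mathbb F_2^S$. Then the product in $\mathbb R[\mathcal G]$ becomes the pointwise product, and $P_{e_i}$ becomes the function $r\mapsto r^{(i)}\in\{0,1\}$. For $s\in\mathbb F_2^S$, put $\psi^s(r)=\psi(s+r)$. Note that $[\xi]^s=\pm[\xi]$.

For $\Xi\subseteq\mathcal G$, we treat a vector $x\in\mathbb R^\Xi$ as a linear functional on the span of the functions $[\xi]$, $\xi\in\Xi$. Evaluation at a point $r$ is such a functional. We denote it by $\delta_r\in\{\pm1\}^\Xi$.

**Lemma 5.** *Let $c$ be a $k$-small array with mean $\psi$, whose nonzero entries have the form $\pm[\xi]$ with $\xi\in\Xi$. There is an explicit seminorm $q_c$ on $\mathbb R^\Xi$, whose fourth power is a quartic form, such that for all $x$, $s$ and $r$ we have*
$$|x(\psi^s)|\le q_c(x),\qquad q_c(\delta_r)\le2^{-k}.$$

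*Proof.* For each block of $c$, define the matrix $X(x)$ by $X_{uv}=C_{uv}\,x(\alpha_u\beta_v)$, with $X_{uv}=0$ when $C_{uv}=0$. Let $q_c(x)^4$ be the average of $\|X(x)\|_4^4$ over the blocks.

Translation by $s$ multiplies each label by a sign. By (3.1), the value of $x$ on the translated average of a block is $\frac1w\langle y,X(x)z\rangle$ for some $y,z\in\{\pm1\}^w$. Its absolute value is at most $\|X(x)\|_4$. Averaging over the blocks gives the first inequality.

For the second, note that $X(\delta_r)=\operatorname{diag}(\alpha_u(r))\,C\,\operatorname{diag}(\beta_v(r))$. $\square$

The important feature of this lemma is that one seminorm serves all points $s$. So we can write down the polynomial without knowing the states of the computation.

**Theorem 3.** *There are an absolute constant $C_0$ and an $\mathsf{NC}$ algorithm with the following properties. Given a Boolean circuit with fixed inputs and $T\ge2$ gates, it returns integers $N,J,R$ with*
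$$J\ge16,\qquad J^2\le R\le N\le\min\{R^{C_0},T^{C_0}\},$$
*and a polynomial*
$$f(x)=\tfrac14Q(x)-\langle g,x\rangle,\qquad x\in\mathbb R^N,$$
*with rational coefficients of $O(\log N)$ bits. Here $\|g\|\le1$, and $Q$ is a convex quartic form with $Q(x)\ge\|x\|^4/N^6$. Moreover:*

1. *If the output of the circuit is $1$, then $f(x)\ge-\frac34J$ for all $x$.*
2. *If the output is $0$, then $f(\bar x)\le\frac14J-R$ for some $\bar x$.*

*Proof.* We regard the inputs as constant gates, number the gates in topological order, and let the last one be the output. Put $S=T$. Gate $t$ applies a Boolean function $\phi_t$ to two coordinates $i,j\ne t$, possibly equal. For a constant gate these coordinates are arbitrary. Define
$$\tau_t(r)=r+\phi_t(r^{(i)},r^{(j)})\,e_t,\qquad s_0=0,\qquad s_t=\tau_t(s_{t-1}).$$
The output of the circuit is $s_T^{(T)}$.

Take the fingerprint $\mu$ of Theorem 2 with $\kappa=8+4\lceil\log T\rceil$. Put $R=2^k$ and $J=8Tm$. Then $J^2\le64T^22^{k/4}\le R$.

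Let $\Xi$ consist of all sums $\xi+e+e'$, where $\xi$ occurs in the list or in an entry of a certificate, and $e,e'$ are basis vectors or zero. Our variables are $x_0,\dots,x_T\in\mathbb R^\Xi$. We add dummy variables so that the total dimension $N$ is a power of two and $N\ge R$. Then $N=2^{O(k)}$, which gives both upper bounds on $N$. Define $g$ by
$$\langle g,x\rangle=x_0(\mu).$$
Since $\mu$ is a probability distribution, $\|g\|\le1$. The form $Q$ is the sum of the fourth powers of the following seminorms.

*Seminorms for gate $t$.* Let $\omega_t=\mu(1-P_{e_i})(1-P_{e_j})$. This is a probability distribution, and
$$\mu-\omega_t=P_{e_i}\mu+(1-P_{e_i})P_{e_j}\mu$$
has an $(n+1,k,2m)$-certificate. For every array $c$ of this certificate, we take $q_c(x_{t-1})$ and $q_c(x_t)$. We also take
$$\Big(\mathbb E_{\xi\sim\omega_t}\big(x_t([\xi])-x_{t-1}([\xi]\circ\tau_t)\big)^4\Big)^{1/4}. \tag{5.1}$$
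This is well defined, since $[\xi]\circ\tau_t$ is a combination of the functions $[\xi']$ with $\xi'\in\xi+\operatorname{span}(e_i,e_j)$.

*Terminal seminorms.* We take $q_c(x_T)$ for all arrays $c$ in the certificate for $P_{e_T}\mu$, and
$$\big(\mathbb E_{\xi\sim\mu}\ x_T(P_{e_T}[\xi])^4\big)^{1/4}. \tag{5.2}$$

*Regularization.* Finally, we take $\|x\|/(R\sqrt N)$. This ensures $Q(x)\ge\|x\|^4/N^6$.

There are at most $T(4m+1)+m+2\le J$ seminorms, and $Q$ is convex. Each coefficient of $Q$ is a sum of $2^{O(k)}$ explicit dyadic numbers of $O(k)$ bits. So the whole construction belongs to $\mathsf{NC}$.

*Output $0$.* Let $u$ have components $u_t=\delta_{s_t}$, with the dummy variables equal to one. Then $\langle g,u\rangle=\mu(0)=1$, where $\mu(0)$ is the value of the function $\mu$ at the origin. The seminorms (5.1) and (5.2) vanish at $u$. All the others are at most $1/R$. Hence $Q(u)\le J/R^4$, and $f(Ru)\le\frac14J-R$.

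*Output $1$.* Let $x$ be arbitrary. The function $\omega_t$ vanishes unless the coordinates $i$ and $j$ of its argument are both zero. If $s$ and $r$ agree in these coordinates, then $\tau_t(s)+\tau_t(r)=s+r$. If they do not agree, then neither do $\tau_t(s)$ and $\tau_t(r)$. In both cases,
$$\omega_t(\tau_t(s)+\tau_t(r))=\omega_t(s+r).$$
Thus $\omega_t^{s_t}\circ\tau_t=\omega_t^{s_{t-1}}$, and
$$x_t(\omega_t^{s_t})-x_{t-1}(\omega_t^{s_{t-1}})=\mathbb E_{\xi\sim\omega_t}(-1)^{\langle\xi,s_t\rangle}\big(x_t([\xi])-x_{t-1}([\xi]\circ\tau_t)\big).$$
The absolute value of this difference is bounded by (5.1). Lemma 5 bounds the effect of replacing $\omega_t$ by $\mu$ in both terms. Therefore
$$|x_t(\mu^{s_t})-x_{t-1}(\mu^{s_{t-1}})|$$
does not exceed the sum of the seminorms for gate $t$.

Since $s_T^{(T)}=1$, we have $(P_{e_T})^{s_T}=1-P_{e_T}$. Hence
$$\mu^{s_T}=(P_{e_T}\mu)^{s_T}+P_{e_T}\,\mu^{s_T}.$$
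The value of $x_T$ on the first term is bounded by Lemma 5, and its value on the second by (5.2). So $|x_T(\mu^{s_T})|$ does not exceed the sum of the terminal seminorms.

Adding these estimates and using Hölder's inequality, we obtain
$$\langle g,x\rangle=x_0(\mu^{s_0})\le J^{3/4}Q(x)^{1/4}\le\tfrac34J+\tfrac14Q(x).\qquad\square$$

The form $Q$ has the chain structure of the worst-case function in [18, Sect. 4]. Each scalar variable of that chain is replaced by an encoded state of the circuit.

From now on, put $c=1/(4C_0)$. Since $R\ge J^2$ and $J\ge16$, we have
$$\tfrac14J-R+1\le-\tfrac12R\le-JR^{1/4}\le-JN^c. \tag{5.3}$$

**Corollary 1.** *Given $J>0$ and a convex quartic polynomial $f$ in $N$ variables, it is $\mathsf P$-complete, under $\mathsf{NC}$ reductions, to distinguish the case $\min f\ge-J$ from the case $\min f\le-N^cJ$. This remains true when $f(0)=0$, $f$ is coercive, and its coefficients have $O(\log N)$ bits.*

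*Proof.* Hardness follows from Theorem 3 and (5.3). By [23, Corollary 1.2], the minimal value of a rational convex polynomial can be approximated within $\epsilon$ in time polynomial in the input length and $\log\frac1\epsilon$. So the problem belongs to $\mathsf P$. $\square$

Consequently, this problem belongs to $\mathsf{NC}$ *if and only if* $\mathsf P=\mathsf{NC}$.

The convexity of our polynomials is easy to certify. The form $Q$ is a positive combination of terms $\|X(x)\|_4^4$, with matrices $X(x)$ linear in $x$. The second derivative of $\|X\|_4^4$ along a direction $Y$ is
$$2\|XY^T+YX^T\|_F^2+4\|X^TY\|_F^2 .$$
So these polynomials are sos-convex, like the models used in [1].

## 6 Lower complexity bounds for tensor steps

**Theorem 4.** *Fix $p\ge4$ and an integer $\beta\ge0$. Each of the following problems is $\mathsf P$-hard, even for $M=1$ and convex quartic polynomials $f$ in $N$ variables with coefficients of $O(\log N)$ bits.*

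1. *Compute an $N^c$-step for the model (1.1).*
2. *Given $M\ge L_p$ and an upper bound $D$ for the diameter of the level set $\{x:f(x)\le f(0)\}$, find a point $x$ with*
$$f(x)-\min f\le N^\beta MD^{p+1}. \tag{6.1}$$

*Proof.* Take the polynomial $f$ of Theorem 3. Put $\zeta=N^{-\beta-15}$ and
$$f_\zeta(x)=\zeta^4f(x/\zeta)=\tfrac14Q(x)-\zeta^3\langle g,x\rangle .$$
Since $p\ge4$, this function coincides with its Taylor polynomial of order $p$. Also $L_p=0$, so $M=1$ is admissible.

If $f_\zeta(x)\le0$, then $\|x\|^4\le4N^6\zeta^3\|x\|$, and so $\|x\|\le2N^2\zeta$. Thus we can take $D=4N^2\zeta\le1$. Then
$$N^\beta D^{p+1}\le N^\beta D^5=4^5N^{-5}\zeta^4\le\zeta^4. \tag{6.2}$$

If the output of the circuit is $1$, then $f_\zeta\ge-\frac34J\zeta^4$ everywhere.

Let the output be $0$. The point $\bar h=\zeta\bar x$ belongs to the level set, and hence $\|\bar h\|\le D$. By (6.2) and (5.3),
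$$\Omega_*\le\Omega(\bar h)\le f_\zeta(\bar h)+\zeta^4\le-N^cJ\zeta^4 .$$
Therefore, any $N^c$-step $h$ satisfies $f_\zeta(h)\le\Omega(h)\le-J\zeta^4$. Similarly, any point $x$ satisfying (6.1) has $f_\zeta(x)\le f_\zeta(\bar h)+\zeta^4\le-J\zeta^4$.

So in both problems the output of the circuit is determined by comparing the value of $f_\zeta$ at the returned point with $-J\zeta^4$. This can be done in $\mathsf{NC}$. $\square$

The second item does not refer to any particular model. By [18, Theorem 2], inequality (6.1) with $\beta=0$ holds after one iteration of the basic tensor method. Consider any other method with a guarantee of the form $O(MD^{p+1}/k^\alpha)$ after $k\ge1$ iterations. For $p\ge4$, its iterations cannot belong to $\mathsf{NC}$ unless $\mathsf P=\mathsf{NC}$. Thus the obstacle cannot be removed by changing the regularizer or the stopping rule of the auxiliary process.

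Overestimation of $L_p$ is not the source of the difficulty either. We can add one variable $t$ and the term $|t|^{p+1}/(p+1)!$ to the objective. This makes $L_p=M=1$ and does not change the Taylor polynomial at the origin.

Since the reduction has polynomial size, we also get a bound for larger parallel times.

**Corollary 2.** *Suppose that, for some $p\ge4$, one of the problems of Theorem 4 can be solved on the instances described there by circuits of polynomial size and depth $N^{o(1)}$. Then every problem in $\mathsf P$ has circuits of polynomial size and depth $\ell^{o(1)}$ on inputs of length $\ell$.*

*Proof.* The problem reduces in $\mathsf{NC}$ to the evaluation of a circuit with $T=\ell^{O(1)}$ gates, and $N\le T^{C_0}$. $\square$

## 7 Discussion

Theorems 1 and 4 locate a boundary between the orders three and four. At order three, convexity bounds the cubic term by the Hessian and the regularizer, and the auxiliary problem reduces to linear algebra. At order four, the model contains an essentially arbitrary convex quartic form, and even its crude minimization can carry out any polynomial-time computation. The boundary is real unless $\mathsf P=\mathsf{NC}$.

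Our results are worst-case bounds on the number of consecutive operations. They leave room for implementations with a few matrix factorizations and polynomially many cheap consecutive steps. They also leave room for fast methods on special classes of tensors.

Several questions remain open. Our exponent $c$ is very small, and it would be interesting to find the best approximation factor attainable in $\mathsf{NC}$. Our reduction belongs to $\mathsf{NC}$, and we do not know whether logarithmic space suffices. Finally, Lemma 4 replaces the labels of a block by arbitrary monomials, and this is why we need Schatten norms. We do not know whether Corollary 1, with a reduction of polynomial size, remains valid when $Q$ is a sum of fourth powers of linear forms.
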